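\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Read}{\mathrm{Read}}

\title{On Learning $\sigma$-Nice Risks: $\sqrt d/\eps$ Examples Are Optimal,\\ but Beating $1/\eps^2$ Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimization finds an $\eps$-optimal point of a $\sigma$-nice non-convex risk in one pass over $\tilde O(1/\eps^2)$ examples. We determine how far this sample size can be reduced by a learner that may use its examples in any way.

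In dimension $d$ the optimal sample size is $\Theta(\min\{\sqrt d/\sigma\eps,\ 1/\sigma^2\eps^2\})$, with no logarithmic gap. We also find the optimal rate for smooth losses. The improvement, however, is out of reach of efficient algorithms. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner succeeds with $\mathrm{poly}(d)/\eps^{2-\gamma}$ examples for any $\gamma>0$, even for one fixed and explicit loss. Under the randomized exponential time hypothesis, reducing the error of graduated optimization by a factor $s$ takes time $s^{\Theta(d)}$, from a large constant $s$ up to the statistical limit.
\end{abstract}

\section{Introduction}

Graduated optimization \citep{BZ} attacks a non-convex objective by minimizing smoothed copies of it, from coarse to fine. \citet{HLS} identified a class of multimodal functions, called $\sigma$-nice, on which this strategy reaches a global optimum. For an $L$-Lipschitz objective and target error $\eps$, their algorithm uses $\tilde O(\kappa^2)$ noisy gradients, where $\kappa=L^2/\sigma\eps$. A $\sigma$-strongly convex objective needs only $O(\kappa)$, and they asked whether other methods converge faster on their class.

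When the objective is the risk of a learning problem, each noisy gradient consumes a training example. Yet a learner can do much more with an example than differentiate its loss once. It can make many passes, minimize the empirical risk, or inspect the formula for the loss. Lower bounds on the number of gradient queries do not limit the accuracy of such a learner. This leaves two questions: \textbf{how many examples does a $\sigma$-nice risk require, and how many does it require of an efficient algorithm?}

We answer both.
\begin{itemize}
\item With $n$ examples in dimension $d$, the optimal excess risk is
$$\Theta\Big(\frac{L^2}{\sigma}\min\Big\{\frac1{\sqrt n},\frac{\sqrt d}{n}\Big\}\Big)$$
for all $n$ and $d$. Thus the sample complexity is $\Theta(\min\{\kappa^2,\sqrt d\,\kappa\})$. Our bounds also match for every smoothness parameter $\beta\ge8\sigma$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
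\item It is NP-hard, under randomized reductions, to lower the exponent in $\kappa^2$ by any amount, even at the price of an arbitrary polynomial in $d$ (Theorem~\ref{thm:hard}(a)).
\item Between these extremes there is a tradeoff. For $s$ between a large constant and order $\sqrt{n/d}$, error $L^2/(s\sigma\sqrt n)$ is attained with $s^{O(d)}$ passes over the data. For polynomial sample sizes it requires time $s^{\Omega(d)}$ under the randomized exponential time hypothesis (Theorem~\ref{thm:hard}(b)). Learners that only evaluate losses and gradients need $s^{\Omega(d)}$ passes unconditionally (Theorem~\ref{thm:passes}).
\end{itemize}

The rate $\sqrt d/n$ is a product of two factors. Graduated optimization locates a minimizer to within $r=L/\sigma\sqrt n$, whatever the dimension. Uniform convergence is then needed only on a ball of radius $O(r)$, where it costs $Lr\sqrt{d/n}$.

Our lower bounds show that niceness gives no further help inside this ball. We fill the bottom of a convex valley and reopen it in one small well. The filling is so thin that smoothing barely registers it, so the function is nice wherever the well lies. We can then hide the well among random decoys, or place it at the encoding of a satisfying assignment.

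\subsection{Related Work}

Theoretical guarantees for graduated optimization were given by \citet{MF} and \citet{HLS}. For smooth objectives, \citet{CZZ} state an $O(1/\eps)$ iteration bound. Their method uses exact gradients of the smoothed objective, so this is not a sample bound. \citet{SI23,SI25} give upper bounds for smooth objectives under modified notions of niceness. For the original Lipschitz class, the best sample bounds we know of are $\tilde O(\kappa^2)$ and the $\Omega(\kappa)$ inherited from quadratics.

\citet{SLO} prove stochastic gradient lower bounds for other benign non-convex classes. \citet{F19} separate sample complexity from query complexity for finding stationary points of convex functions. \citet{LR} and \citet{JLGJ} prove query lower bounds for uniformly perturbed objectives by confining the informative points to a small region. Our decoys use one random bit for each point of an exponentially large packing, a device that \citet{Fel} used against empirical risk minimization in the convex case.

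Gaps between efficient and unrestricted sample complexity were derived from cryptographic assumptions by \citet{DGR} and \citet{SST}. The closest work to our hardness theorem is that of \citet{BKST}, who obtain such gaps from NP-hardness for specially designed concept classes. Our reduction shares their plan: encode a satisfying assignment with an error-correcting code, and run the learner on guessed data. Their guess costs a factor of two per example, so $\mathrm{NP}\ne\mathrm{RP}$ excludes logarithmic sample sizes. Our examples are only slightly biased. The same assumption therefore excludes polynomial sample sizes, and fixes the exponent of $1/\eps$.

\section{Setting}

Let $\K\subset\R^d$ be a compact convex set of diameter $D$, and let $\K^+$ consist of the points within distance $D$ of $\K$. A learning problem is a distribution over examples $z$, together with continuously differentiable losses $\ell(\cdot;z):\R^d\to\R$. Its risk is $f(x)=\E\,\ell(x;z)$. Given $L,\sigma>0$ and $\beta\in[8\sigma,\infty]$, we call the problem \emph{admissible} if:
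\begin{enumerate}
\item On $\K^+$, every $\nabla\ell(\cdot;z)$ has norm at most $L$ and is $\beta$-Lipschitz.
\item The risk $f$ is $\sigma$-nice (Definition~\ref{def:nice}).
\end{enumerate}
The case $\beta=\infty$ imposes no smoothness and corresponds to \citet{HLS}. The set $\K^+$ contains every point their algorithm queries.

A learner receives $n$ independent examples and outputs $\hat x\in\K$. It may be randomized, and it knows $\ell$, $\K$ and the parameters. It \emph{attains error} $\eps$ if, on every admissible problem,
$$\PP\Big[f(\hat x)-\min_{\K}f\le\eps\Big]\ge\frac34 .$$
Our upper bound holds for every $\K$. In all lower bounds, $\K$ is the ball of radius $L/16\sigma$ about the origin.

\section{Preliminaries and Notation}

\paragraph{Notation:} $\B_t(x)$ is the closed Euclidean ball of radius $t$ about $x$, and $\B=\B_1(0)$. We write $u\sim\B$ for a uniform point and $\Pi_{\cC}$ for projection onto $\cC$. The unit ball of $\R^j$ has volume $v_j\le(2\pi e/j)^{j/2}$. A function is $a$-smooth if its gradient is $a$-Lipschitz. A set is $t$-separated if its points are at distance at least $t$ from each other. Unless stated otherwise, $c,C>0$ are absolute constants. Throughout,
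$$r=\frac{L}{\sigma\sqrt n},\qquad \omega(t)=\min\{Lt,\beta t^2\},\qquad
\eps^\star=\sigma r^2+\omega(r)\min\Big\{1,\sqrt{\frac dn}\Big\}.$$
Scaling $t$ by a constant changes $\omega(t)$ by at most a constant factor. Also, $\sigma r^2=Lr/\sqrt n\le\omega(r)$. For $\beta=\infty$, the quantity $\eps^\star$ is within a factor of two of $(L^2/\sigma)\min\{1/\sqrt n,\sqrt d/n\}$.

\subsection{Biased Signs}

All our lower bounds use the following standard comparison.

\begin{lemma}\label{lem:signs}
Let $\PP$ be the law of finitely many independent signs with means $\mu_i$, and let $\PP_0$ be the uniform law. For any event $A$ determined by the signs and by independent coins,
$$\PP(A)^2\le\PP_0(A)\exp\Big(\sum_i\mu_i^2\Big).$$
\end{lemma}
\begin{proof}
The likelihood ratio is $\prod_i(1+\mu_i\xi_i)$. Its second moment under $\PP_0$ is $\prod_i(1+\mu_i^2)$. Apply the Cauchy--Schwarz inequality.
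\end{proof}

\section{Smoothing and $\sigma$-Nice Functions with Hidden Wells}\label{sec:wells}

Section~\ref{sec:def} recalls the function class. Section~\ref{sec:family} builds the nice functions behind our lower bounds, and Section~\ref{sec:losses} realizes them as risks.

\subsection{Smoothing}\label{sec:def}

The smoothed version of $f$ at scale $\delta$ is $\hat f_\delta(x)=\E_{u\sim\B}f(x+\delta u)$. For an admissible risk and $\delta\le D$ we have $|\hat f_\delta-f|\le L\delta$ on $\K$.

\begin{definition}[\citealp{HLS}, arXiv version]\label{def:nice}
A function $f$ is $\sigma$-nice if, for every $\delta>0$ and every minimizer $x^*_\delta$ of $\hat f_\delta$ over $\K$:
\begin{enumerate}
\item \textbf{Centering:} some minimizer of $\hat f_{\delta/2}$ over $\K$ lies within $\delta/2$ of $x^*_\delta$.
\item \textbf{Local strong convexity:} $\hat f_\delta$ is $\sigma$-strongly convex on $\B_{3\delta}(x^*_\delta)$.
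\end{enumerate}
\end{definition}

\subsection{Hidden Wells}\label{sec:family}

Let $d\ge2$, $k=\lfloor d/2\rfloor$ and $m=d-k$. Put $H=\R^k\times\{0\}$, and let $x^\perp$ be the component of $x$ orthogonal to $H$. Fix $\rho>0$ and set $h=\rho/16$. Define the \emph{valley} and its \emph{filling} by
$$V(x)=\begin{cases}\|x^\perp\|^2/2,&\|x^\perp\|\le h,\\ h\|x^\perp\|-h^2/2,&\|x^\perp\|>h,\end{cases}
\qquad W(x)=\frac{(h^2-\|x^\perp\|^2)_+^2}{4h^2}.$$
The valley is convex and $1$-smooth, with $\|\nabla V\|\le h$. The filling satisfies $0\le W\le h^2/4$ and $\nabla W=-(1-\|x^\perp\|^2/h^2)_+\,x^\perp$. Hence it is $2$-smooth, with $\|\nabla W\|\le0.4h$. Where $\|x^\perp\|\le h$ we have $V+W=(h^4+\|x^\perp\|^4)/4h^2$, and elsewhere $V\ge h^2/2$. Therefore
\begin{equation}\label{eq:floor}
V+W\ge h^2/4\quad\text{on }\R^d.
\end{equation}

Let $\chi$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $\chi(1+t)=1-3t^2+2t^3$ for $t\in[0,1]$. For $\vartheta\in H$ put $\chi_\vartheta(x)=\chi(\|x-\vartheta\|/\rho)$. Subtracting $W\chi_\vartheta$ removes the filling near $\vartheta$, and we call this a \emph{well}.

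\begin{lemma}\label{lem:bounds}
Let $S\subset H$ be finite and $5\rho$-separated. Let $\Gamma$ be either $1-\sum_{\vartheta\in S}\chi_\vartheta$, or $\sum_{\vartheta\in S}\zeta_\vartheta\chi_\vartheta$ with all $|\zeta_\vartheta|\le1$. Then $W\Gamma$ is $3$-smooth and $\|\nabla(W\Gamma)\|\le h/2$.
\end{lemma}
\begin{proof}
The functions $\chi_\vartheta$ have disjoint supports. So $|\Gamma|\le1$, $\|\nabla\Gamma\|\le1.5/\rho$, and $\Gamma$ is $6/\rho^2$-smooth. The product rule bounds the gradient by $0.4h+1.5h^2/4\rho\le h/2$. It bounds the Hessian almost everywhere by $2+1.2h/\rho+1.5h^2/\rho^2\le3$.
\end{proof}

The next lemma is the basis of all the lower bounds. It allows the curvature of a well to exceed $\sigma$ by a factor exponential in $d$.

\begin{lemma}\label{lem:nice}
Let $S\subset H$ be finite and $5\rho$-separated, let $\theta\in S\cap\K$, and let $0\le 3b\le2^m\sigma$. Then
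\begin{equation}\label{eq:f}
f(x)=\sigma\|x-\theta\|^2+bV(x)+bW(x)\Big(1-\sum_{\vartheta\in S}\chi_\vartheta(x)\Big)
\end{equation}
is $\sigma$-nice, and $\min f=f(\theta)=0$. Every $x$ with $f(x)\le bh^2/4+4\sigma\rho^2$ is within $2\rho$ of a point of $S$.
\end{lemma}
\begin{proof}
All three terms are nonnegative and vanish at $\theta$. If $x$ is farther than $2\rho$ from $S$, then every $\chi_\vartheta(x)$ is zero, and \eqref{eq:floor} gives $f(x)>4\sigma\rho^2+bh^2/4$.

To prove niceness, write $f=G+g$, where $g$ is the last term of \eqref{eq:f}. The function $G$ is $2\sigma$-strongly convex and symmetric about $\theta$. The same holds for every $\hat G_\delta$, so $\nabla\hat G_\delta(\theta)=0$.

\emph{Fine scales: $\delta\le\rho/4$.} The function $g$ is nonnegative and vanishes on $\B_\rho(\theta)$. Hence $\hat g_\delta$ is nonnegative and vanishes on $\B_{3\delta}(\theta)$. It follows that $\theta$ is the unique minimizer of $\hat f_\delta$, and that $\hat f_\delta=\hat G_\delta$ on $\B_{3\delta}(\theta)$. Both conditions hold at these scales.

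\emph{Coarse scales: $\delta>\rho/4=4h$.} The unit ball of $\R^d$ contains the product of the balls of radius $1/\sqrt2$ in $\R^k$ and $\R^m$. Thus $v_kv_m/v_d\le2^{d/2}\le2^m$, and for every $x$,
$$\PP_{u\sim\B}\big[\|(x+\delta u)^\perp\|\le h\big]\le\frac{v_kv_m}{v_d}\Big(\frac h\delta\Big)^m\le2^{-m}.$$
Outside this event the derivatives of $g$ at $x+\delta u$ vanish. Lemma~\ref{lem:bounds} now gives
$$\|\nabla^2\hat g_\delta\|\le3b\,2^{-m}\le\sigma,\qquad \|\nabla\hat g_\delta\|\le\frac{bh}{2}\,2^{-m}\le\frac{\sigma h}6 .$$
So $\hat f_\delta$ is $\sigma$-strongly convex on all of $\R^d$. By first-order optimality, its minimizer over $\K$ satisfies
$$\sigma\|\theta-x^*_\delta\|^2\le\nabla\hat f_\delta(\theta)^\top(\theta-x^*_\delta)\le\frac{\sigma h}{6}\|\theta-x^*_\delta\|.$$
Thus the minimizers at all scales lie within $h/6$ of $\theta$. In particular, $\|x^*_\delta-x^*_{\delta/2}\|\le h/3<\delta/2$.
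\end{proof}

\subsection{From Functions to Learning Problems}\label{sec:losses}

Let $0<\eta\le1/2$ and $0<\tau\le\eta r/8$. Let $\Theta$ be a $5\rho$-separated subset of the cube
$$Q_\tau=\{\theta\in H:\ \|\theta\|_\infty\le\tau/\sqrt k\}.$$
This cube lies in $\K$ because $\tau\le r/16\le L/16\sigma$. Set $B=\frac18\min\{L/h,\beta\}$, so that $Bh^2=\omega(h)/8$, and let $0\le b\le B$. For $\xi\in\{\pm1\}^k$, viewed as a vector in $H$, and $\zeta\in[-1,1]^\Theta$, define
\begin{equation}\label{eq:loss}
\ell(x;\xi,\zeta)=\sigma\|x\|^2-\frac{L}{4\sqrt k}\,\xi^\top x+b\big(V(x)+W(x)\big)-B\,W(x)\sum_{\vartheta\in\Theta}\zeta_\vartheta\chi_\vartheta(x).
\end{equation}
We say that $\xi$ is \emph{tilted toward} $\theta\in\Theta$ if its coordinates are independent with means $8\sigma\sqrt k\,\theta_i/L$. These means are at most $\eta/\sqrt n$ in absolute value. Over $n$ examples, therefore,
\begin{equation}\label{eq:leak}
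\text{the squared means of the $nk$ signs sum to at most }\eta^2k.
\end{equation}

\begin{lemma}\label{lem:adm}
Suppose that $3b\le2^m\sigma$ and $\theta\in S\subseteq\Theta$. Let $\xi$ be tilted toward $\theta$, and let $\E\zeta_\vartheta$ be $b/B$ for $\vartheta\in S$ and $0$ otherwise. Then the problem is admissible, and its risk is \eqref{eq:f} up to an additive constant.
\end{lemma}
\begin{proof}
The mean of the linear term is $-2\sigma\theta^\top x$, which identifies the risk. It is nice by Lemma~\ref{lem:nice}. On $\K^+$ we have $\|x\|\le3L/16\sigma$. By Lemma~\ref{lem:bounds}, the gradient of \eqref{eq:loss} there has norm at most $3L/8+L/4+1.4bh+Bh/2\le L$. Its smoothness constant is at most $2\sigma+3b+3B\le\beta$.
\end{proof}

If $\Theta$ is a \emph{maximal} $5\rho$-separated subset of $Q_\tau$, then the balls of radius $5\rho$ about its points cover $Q_\tau$. In that case
\begin{equation}\label{eq:pack}
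|\Theta|\ge\frac{(2\tau/\sqrt k)^k}{v_k(5\rho)^k}\ge\Big(\frac{\tau}{11\rho}\Big)^k.
\end{equation}

\section{Learning with Unbounded Computation}

In this section the learner pays only for examples. The two theorems below show that its optimal error is $\Theta(\eps^\star)$.

\begin{theorem}\label{thm:upper}
For every $\K$, $n\ge1$ and $s\ge1$, Algorithm~\ref{alg:main} attains error $C(\eps^\star+\omega(r/s))$. It evaluates each loss and its gradient at no more than $s^d$ points. In particular, it attains error $C\omega(r)$ in one pass when $s=1$, and error $C\eps^\star$ when $s=\sqrt n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $n,d\ge1$, $L,\sigma>0$ and $\beta\in[8\sigma,\infty]$, no learner attains error $c\,\eps^\star$.
\end{theorem}

\begin{algorithm}[t]
\caption{Graduated optimization followed by local empirical risk minimization}\label{alg:main}
\begin{algorithmic}
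\STATE \textbf{Input}: $n$ examples, decision set $\K$, resolution $s\ge1$
\STATE Pick $\bar x_1\in\K$. Set $\delta_j=\frac23D\cdot2^{1-j}$, and let $M\ge0$ be least with $\delta_{M+1}\le48r$.
\FOR{$j=1$ to $M$}
\STATE Set $\K_j=\K\cap\B_{1.5\delta_j}(\bar x_j)$, $T_j=\lfloor n2^{j-M-2}\rfloor$ and $y_1=\bar x_j$.
\FOR{$i=1$ to $T_j$}
\STATE With a fresh example $z$ and $u\sim\B$, set $y_{i+1}=\Pi_{\K_j}\big(y_i-\frac1{\sigma i}\nabla\ell(y_i+\delta_ju;z)\big)$.
\ENDFOR
\STATE Set $\bar x_{j+1}=y_{T_j+1}$.
\ENDFOR
\STATE Set $\bar x=\bar x_{M+1}$, $R=120r$, $\cC=\K\cap\B_R(\bar x)$ and $t=7R/s$.
\STATE Let $F$ be the average loss of the unused examples, and $\cN\subseteq\cC$ a $t$-net with $|\cN|\le s^d$.
\STATE Minimize $F(y)+\nabla F(y)^\top(x-y)$ over $y\in\cN$ and $x\in\cC\cap\B_t(y)$.
\STATE \textbf{Return}: the minimizing $x$
\end{algorithmic}
\end{algorithm}

The first phase is the algorithm of \citet{HLS} with a different schedule. Coarse epochs receive more examples than they need, which makes the failure probabilities summable and removes the logarithmic factor. This phase uses at most $n/2$ examples. The second phase searches the remaining ball.

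The net is explicit. For $s\le7$ take $\cN=\{\bar x\}$. Otherwise, project onto $\cC$ the points of $\bar x+(2t/\sqrt d)\mathbb Z^d$ within $R+t$ of $\bar x$. Every point of $\cC$ is within $t$ of such a projection. The corresponding grid cells lie in $\B_{3R}(\bar x)$, so their number is at most $v_d(3R\sqrt d/2t)^d\le(7R/t)^d=s^d$.

\subsection{Analysis}

We use Dudley's inequality \citep[Theorem 8.1.3]{Ver} in the following form. Let $X$ be a continuous mean-zero process on a subset of a ball of radius $R$ in $\R^d$, and suppose it vanishes at some point. If every increment $X(x)-X(y)$ is sub-Gaussian with parameter $a\|x-y\|$, then $\E\sup|X|\le CaR\sqrt d$.

The first lemma shows that the initial phase traps a global minimizer.

\begin{lemma}\label{lem:local}
With probability at least $8/9$, the set $\cC$ contains a minimizer of $f$ over $\K$.
\end{lemma}
\begin{proof}
By centering, fix minimizers $x_j^*$ of $\hat f_{\delta_j}$ with $\|x_j^*-x_{j+1}^*\|\le\delta_j/2$ for all $j\ge1$. They converge to a point $x^*$ with $\|x_j^*-x^*\|\le\delta_j$. Since $f(x_j^*)\le\min_\K f+2L\delta_j$, this point minimizes $f$.

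Suppose that $\|\bar x_j-x_j^*\|\le1.5\delta_j$, as is true for $j=1$, and condition on the earlier epochs. Then $x_j^*\in\K_j\subseteq\B_{3\delta_j}(x_j^*)$. Strong convexity and optimality give, for $y\in\K_j$,
$$\sigma\|y-x_j^*\|^2\le\nabla\hat f_{\delta_j}(y)^\top(y-x_j^*)\le L\|y-x_j^*\|.$$
The sampled gradients are unbiased for $\nabla\hat f_{\delta_j}$ and have norm at most $L$. As in \citet{RSS}, the quantities $a_i=\E\|y_i-x_j^*\|^2$ therefore satisfy
$$a_i\le\frac{L^2}{\sigma^2},\qquad a_{i+1}\le\Big(1-\frac2i\Big)a_i+\frac{L^2}{\sigma^2i^2}.$$
Induction yields $a_i\le2L^2/\sigma^2i$. Since $T_j+1\ge n2^{j-M-2}$ and $\delta_j=2^{M-j}\delta_M$, Markov's inequality gives
$$\PP\big[\|\bar x_{j+1}-x_j^*\|>\delta_j/4\big]\le128\cdot2^{j-M}\,r^2/\delta_M^2 .$$
Outside this event, $\|\bar x_{j+1}-x_{j+1}^*\|\le\frac34\delta_j=1.5\delta_{j+1}$, so the argument continues to the next epoch.

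If $M\ge1$ then $\delta_M>48r$, and the failure probabilities sum to at most $256/48^2=1/9$. When no epoch fails, $\|\bar x-x^*\|\le2.5\delta_{M+1}\le R$.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $Z(x)=(F-f)(x)-(F-f)(\bar x)$. Conditionally on the first phase, $\E\sup_{\cC}|Z|\le C\eps^\star$.
\end{lemma}
\begin{proof}
The function $F$ averages $n'\ge n/2$ fresh losses. Write
$$\ell(x;z)=\ell(\bar x;z)+\nabla\ell(\bar x;z)^\top(x-\bar x)+e(x;z).$$
The linear terms contribute at most $R\,\E\|\nabla F(\bar x)-\nabla f(\bar x)\|\le RL/\sqrt{n'}\le C\sigma r^2$.

The remainder $e(\cdot;z)$ vanishes at $\bar x$. On $\cC$ it is Lipschitz with constant $\Lambda=\min\{2L,\beta R\}$, and $\Lambda R\le2\omega(R)$. Let $X$ be its centered empirical average. Always $|X|\le2\Lambda R$. By Hoeffding's lemma, the increments of $X$ are sub-Gaussian with parameter $\Lambda\|x-y\|/\sqrt{n'}$. Dudley's inequality gives $\E\sup|X|\le C\Lambda R\sqrt{d/n'}$. Take the smaller of the two bounds.
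\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For every pair $(x,y)$ considered in the last step, the linear model differs from $F(x)$ by at most $\min\{2Lt,\beta t^2/2\}\le2\omega(t)$. Every $x\in\cC$ occurs in some pair. Hence the output satisfies $F(\hat x)\le\min_\cC F+4\omega(t)$. On the event of Lemma~\ref{lem:local},
$$f(\hat x)-\min_\K f\le2\sup_\cC|Z|+4\omega(840r/s).$$
By Lemma~\ref{lem:unif} and Markov's inequality, $\sup_\cC|Z|\le8C\eps^\star$ with probability at least $7/8$. The total failure probability is at most $1/9+1/8<1/4$. The two special cases follow from $\eps^\star\le2\omega(r)$ and $\omega(r/\sqrt n)\le\sigma r^2$.
\end{proof}

For the lower bound, each example places a well or a bump at every point of a packing. Only one of the points has a well on average.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the losses \eqref{eq:loss} with $\eta=1/2$, $\tau=r/16$, $\rho=r/1600$ and a maximal $\Theta$. By \eqref{eq:pack}, $|\Theta|\ge9^k$. Put $b=\alpha B$, where
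$$\alpha=\tfrac12\min\{1,\sqrt{k/n}\}\ \text{ if }d\ge30,\qquad \alpha=0\ \text{ if }d<30.$$
For $d=1$, take $k=1$ and delete the last two terms of \eqref{eq:loss}. The risk is then a quadratic, for which Lemmas~\ref{lem:nice} and~\ref{lem:adm} are immediate. For $d\ge30$ we have $m\ge15$ and $h=r/25600$, so
$$3b\le\frac32\sqrt{\frac kn}\cdot\frac{L}{8h}=4800\sqrt k\,\sigma\le2^m\sigma .$$

For each $\theta\in\Theta$, let $\xi$ be tilted toward $\theta$. Independently, let the $\zeta_\vartheta$ be independent signs, with mean $\alpha$ for $\vartheta=\theta$ and mean zero otherwise. This problem is admissible by Lemma~\ref{lem:adm} with $S=\{\theta\}$. Let $\PP_\theta$ be the law of $n$ such examples, and $\PP_0$ the law when all signs are uniform.

Fix a learner and let $A_\theta$ be the event $\|\hat x-\theta\|\le2\rho$. These events are disjoint, so $\PP_0(A_\theta)\le9^{-k}$ for some $\theta$. By \eqref{eq:leak}, the squared means under $\PP_\theta$ sum to at most $k/4+n\alpha^2\le k/2$. Lemma~\ref{lem:signs} gives
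$$\PP_\theta(A_\theta)^2\le(\sqrt e/9)^k<1/4.$$
By Lemma~\ref{lem:nice}, with probability above $1/2$ the excess risk exceeds
$$\frac{bh^2}4+4\sigma\rho^2=\frac{\alpha\,\omega(h)}{32}+4\sigma\rho^2 .$$
For $d\ge30$ this is at least $c\eps^\star$, because $k\ge d/3$. For $d<30$ it is at least $c\eps^\star$, because $\eps^\star\le\sigma r^2+Lr\sqrt{30/n}\le7\sigma r^2$.
\end{proof}

\section{Learning with Bounded Computation}

We now show that the exhaustive search in Algorithm~\ref{alg:main} cannot be avoided. For the first theorem, fix $L=16$, $\sigma=1$ and $\beta=\infty$, so that $\K=\B$. One pass then gives error $O(1/\sqrt n)$, and unbounded computation gives $O(\sqrt d/n)$.

Examples are now bit strings, and a learner is a randomized Turing machine that outputs a rational point. A loss is \emph{explicit} if its value and gradient at a rational point can be computed in time polynomial in the input length and the number of bits of accuracy. The randomized exponential time hypothesis (ETH) asserts that, for some $\gamma_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\gamma_0N})$.

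\begin{theorem}\label{thm:hard}
There is one explicit loss for which the following hold, even for learners that need to succeed only on admissible problems with this loss.
\begin{enumerate}
\item[(a)] Let $a,\gamma>0$. If a polynomial-time learner attains error $d^an^{-1/2-\gamma}$ for all large $d$ and $n$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] Assume randomized ETH. There are $c_0,s_0>0$, depending only on $\gamma_0$, with the following property. Let $n=n(d)\ge1$ and $s=s(d)\ge s_0$ be polynomials with nonnegative integer coefficients, possibly constant. No learner running in time $s^{c_0d}$ times a polynomial in its input length attains error $1/(s\sqrt n)$ for all large $d$.
\end{enumerate}
\end{theorem}

Taking $s$ constant in part (b) shows that one pass of graduated optimization is optimal, up to a constant factor in the error, among all learners running in time $2^{o(d)}$.

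The second theorem needs no complexity assumption and holds for all $L,\sigma,\beta$. A \emph{black-box} learner sees its examples only through \emph{passes}. In a pass it chooses a point of $\R^d$ and receives the values and gradients of all $n$ losses there.

\begin{theorem}\label{thm:passes}
Let $s\ge1$ and $2^{d/2}\ge10^4s\sqrt n$. No black-box learner making at most $s^{\lfloor d/2\rfloor}$ passes attains error $c\,\omega(r/s)$.
\end{theorem}

\subsection{Analysis}

We use asymptotically good codes \citep{Spi}. There are an integer $A$, a number $\nu\in(0,1)$ and polynomial-time maps
$$\mathrm{Enc}:\{0,1\}^q\to\{\pm1\}^{Aq},\qquad\mathrm{Dec}:\{\pm1\}^{Aq}\to\{0,1\}^q\qquad(q\ge1)$$
such that $\mathrm{Dec}(y)=w$ whenever $y$ and $\mathrm{Enc}(w)$ differ in at most $\nu Aq$ places.

Fix a rational $\lambda$ with $0<\lambda\le\sqrt\nu/5$. Let $k=Aq$ and $d=2k$, and let $U(w)=\mathrm{Enc}(w)/\sqrt k$, viewed as a unit vector in $H$. Given integers $J\ge1$ and $p\ge0$, put $\tau=\sqrt k\,2^{-p}$. We store a string $w=(w_1,\dots,w_J)\in\{0,1\}^{qJ}$ on $J$ successive scales:
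$$\theta(w)=\frac\tau2\sum_{j=1}^J\lambda^{j-1}U(w_j),\qquad\rho=\frac\tau2\lambda^J .$$
Each $\theta(w)$ is a rational point of $Q_\tau$.

\begin{lemma}\label{lem:read}
There is a polynomial-time map $\Read$ such that $\Read(x)=w$ whenever $\|x-\theta(w)\|\le3\rho$. In particular, the points $\theta(w)$ are $5\rho$-separated.
\end{lemma}
\begin{proof}
Suppose that $w_1,\dots,w_{j-1}$ have been recovered, and let
$$y=\lambda^{1-j}\Big(\frac{2x}\tau-\sum_{i<j}\lambda^{i-1}U(w_i)\Big).$$
Then $\|y-U(w_j)\|\le\lambda/(1-\lambda)+3\lambda\le\sqrt\nu$. Each of the first $k$ coordinates of $y$ that has the wrong sign contributes at least $1/k$ to the squared distance. So at most $\nu k$ signs are wrong, and $\mathrm{Dec}$ recovers $w_j$. For rational $x$, the signs are found by rational arithmetic. Finally, the balls $\B_{3\rho}(\theta(w))$ are disjoint, since $\Read$ takes different values on them.
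\end{proof}

\paragraph{The loss.} An example is a tuple $z=(\xi,\Phi,J,p)$. Here $\xi\in\{\pm1\}^k$, $\Phi$ is a 3-CNF formula on $qJ$ variables, and $J,p$ are written in unary. Its loss is \eqref{eq:loss} with $\Theta=\{\theta(w)\}$, with $b=B=2/h$, and with $\zeta_{\theta(w)}=\Phi(w)\in\{0,1\}$. Thus there is a well at every satisfying assignment. By Lemma~\ref{lem:read}, only the term $w=\Read(x)$ of the sum can have a nonzero value or gradient at $x$. The loss is therefore explicit.

Sampling from an admissible distribution for this loss appears to require a satisfying assignment. The next lemma shows that uniform signs are an adequate substitute.

\begin{lemma}\label{lem:reduce}
Let $0<\eta\le1/2$ and $\eps_0=\eta\lambda^J/(64\sqrt n)$, and assume $\eps_0\ge3\cdot2^{-k}$. Choose $p$ so that $\eta/\sqrt n<\tau\le2\eta/\sqrt n$. Suppose that a learner attains error $\eps_0$, and run it on $n$ examples $(\xi,\Phi,J,p)$ with independent uniform vectors $\xi$. If $\Phi$ is satisfiable, then $\Read(\hat x)$ satisfies $\Phi$ with probability at least $\frac9{16}e^{-\eta^2k}$.
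\end{lemma}
\begin{proof}
Since $r=16/\sqrt n$, we have $\tau\le\eta r/8$, as Section~\ref{sec:losses} requires. Also $h=\tau\lambda^J/32>2\eps_0$. Hence
$$3b=6/h\le2^k=2^m,\qquad bh^2/4=h/2>\eps_0 .$$
Let $S=\{\theta(w):\Phi(w)=1\}$ and fix $\theta\in S$. If the vectors $\xi$ are tilted toward $\theta$, the problem is admissible by Lemma~\ref{lem:adm}. The learner then has excess risk at most $\eps_0$ with probability at least $3/4$. In that event $\hat x$ is within $2\rho$ of $S$ by Lemma~\ref{lem:nice}, so $\Read(\hat x)$ satisfies $\Phi$. Lemma~\ref{lem:signs} and \eqref{eq:leak} transfer this event to uniform signs.
\end{proof}

Call one such run, followed by a check of the assignment, a \emph{trial}. We stop the learner if it exceeds its time bound. A trial never accepts an unsatisfiable formula.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\Phi$ have $N$ variables, with $N$ large and no repeated clauses.

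(a) Take $q=N$, $J=1$ and $\eta=1/\sqrt k$, so that $\eps_0=\lambda/(64\sqrt{nk})$. Let $n$ be a fixed power of $d$ with $n^\gamma\ge64d^{a+1}/\lambda$. Then $d^an^{-1/2-\gamma}\le\eps_0$. Moreover $\eps_0\ge3\cdot2^{-k}$, because $1/\eps_0$ is polynomially bounded in $k$. By Lemma~\ref{lem:reduce}, one trial accepts a satisfiable formula with probability at least $9/(16e)$. It takes polynomial time, so 3-SAT is in RP.

(b) Take $\eta=1/2$. For $d=2Aq$, let $J=J(q)$ be the largest integer with $128\lambda^{-J}\le s(d)$. Choose $s_0$ so that always $J\ge5A/\gamma_0$. Then
$$\eps_0=\frac{\lambda^J}{128\sqrt n}\ge\frac1{s\sqrt n}\ge3\cdot2^{-k}$$
for large $q$, so Lemma~\ref{lem:reduce} applies to the learner.

Let $q$ be least with $qJ(q)\ge N$, and pad $\Phi$ with unused variables. Since $s$ is a polynomial, $J(q)\le J(q-1)+1$ for large $q$. Consequently $qJ\le3N$.

To decide $\Phi$ with bounded error it suffices to make $O(e^{k/4})$ trials, and
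$$e^{k/4}\le2^{Aq/2}\le2^{3AN/(2J)}\le2^{\gamma_0N/3}.$$
A trial takes time polynomial in $N$ and $s^{c_0d}$, with an absolute exponent for the latter. By the choice of $J$ we have $s\le(128/\lambda^2)^J$, and so
$$s^{c_0d}\le(128/\lambda^2)^{2Ac_0qJ}\le(128/\lambda^2)^{6Ac_0N}.$$
For small enough $c_0$, a trial thus takes time $O(2^{\gamma_0N/3})$. The total time is $O(2^{2\gamma_0N/3})$, contradicting randomized ETH.
\end{proof}

In these hard problems only the linear term of the loss is random. Each example therefore supplies the true gradient plus independent, bounded, zero-mean noise, which is exactly the feedback model of \citet{HLS}. The process $X$ in Lemma~\ref{lem:unif} also vanishes. So on these same problems, unbounded computation achieves error $O(1/n)$ in every dimension.

\begin{proof}[Proof of Theorem~\ref{thm:passes}]
Use \eqref{eq:loss} with $\eta=1/2$, $\tau=r/16$, $\rho=r/(1600s)$, $b=B$ and a maximal $\Theta$. Then $|\Theta|\ge(9s)^k$ by \eqref{eq:pack}, and
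$$3b\le3L/8h=9600s\sqrt n\,\sigma\le2^m\sigma .$$
For $\theta\in\Theta$, tilt $\xi$ toward $\theta$ and let $\zeta$ be the indicator of $\theta$. The problem is admissible by Lemma~\ref{lem:adm}.

Compare the learner's run with a reference run that uses the same signs and coins but has $\zeta=0$. Let $A_\theta$ be the event that the reference run queries or outputs a point of $\B_{2\rho}(\theta)$. Outside $A_\theta$ the two runs receive the same answers and coincide. By Lemma~\ref{lem:nice}, the excess risk then exceeds $Bh^2/4\ge c\,\omega(r/s)$.

Each outcome belongs to at most $s^k+1$ of the events $A_\theta$. So under uniform signs, $\PP_0(A_\theta)\le2\cdot9^{-k}$ for some $\theta$. Under tilted signs, Lemma~\ref{lem:signs} and \eqref{eq:leak} give $\PP_\theta(A_\theta)^2\le2(e^{1/4}/9)^k<9/16$.
\end{proof}

\section{Discussion}

The $1/\eps^2$ sample bound of graduated optimization can be improved to $\sqrt d/\eps$ when that is smaller, and no further. For polynomial-time learners the exponent two is optimal unless $\mathrm{NP}=\mathrm{RP}$. These are worst-case statements over the nice class, and our hard losses were built for the purpose. Several questions remain.
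\begin{itemize}
\item Does the same gap occur for a standard model whose risk is $\sigma$-nice?
\item We fixed the success probability. What is the optimal error as the failure probability tends to zero?
\item Which condition, added to niceness, permits a $1/n$ rate in polynomial time without a smoothness assumption? It must exclude the thin fillings of Section~\ref{sec:wells}.
\end{itemize}

\end{document}
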